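# Non-Convergence of Subspace Constrained Mean Shift for Ridge Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace constrained mean shift (SCMS) algorithm moves a point toward a $k$-dimensional ridge of a kernel density estimate (KDE) on $\mathbb R^d$. For $k=0$ it is the mean shift algorithm, whose convergence Yamasaki and Tanaka derived from the Łojasiewicz inequality; they left $k\ge1$ open. We determine how far their guarantee extends. Among runs that accumulate only where the KDE is analytic and its Hessian has a spectral gap, convergence is guaranteed if and only if $k=1$ and $d\le3$. For every other pair $1\le k<d$, we give a piecewise polynomial kernel of their class, a finite data set, and an open set of initial points from which the algorithm does not converge. This includes ridge surfaces in $\mathbb R^3$ and ridge curves in $\mathbb R^4$.

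## 1 Introduction

The subspace constrained mean shift (SCMS) algorithm [2] is a standard tool for extracting curves and surfaces from point clouds. It is applied to cosmic filaments, fault lines and blood vessels, and more generally to manifold estimation [3], [5]. Each iteration takes the mean shift (MS) vector of a kernel density estimate (KDE) on $\mathbb R^d$ and projects it onto the $d-k$ most concave directions. The limit of the iterates is reported as a point of a $k$-dimensional ridge, so the output is defined only if the iterates converge.

For the MS algorithm, which is the case $k=0$, Yamasaki and Tanaka [1] proved that the trajectory has finite length for every subanalytic kernel with a convex non-increasing profile and a Lipschitz gradient. Their theorem needs no non-degeneracy assumption. They end by noting that convergence of the SCMS algorithm is open, and that the Łojasiewicz property might help.

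In this paper we find the exact range of $(d,k)$ to which such a guarantee extends. We call a run *regular* if, near its accumulation points, the KDE is analytic and the relevant Hessian eigenvalues are separated. Regular runs can fail to converge, from an open set of initial points, for ridge curves when $d\ge4$ (Theorem 1) and for all ridges with $k\ge2$ (Theorem 2). The kernels used are $(1-\|x\|^2)_+^p$, which satisfy all the assumptions of [1]. In the two remaining cases, curves in $\mathbb R^2$ and $\mathbb R^3$, every regular run converges (Theorem 3). Even there the trajectory may have infinite length (Proposition 5).

Section 2 defines the algorithm, and Section 3 discusses earlier work. Section 4 collects the tools, Section 5 states the results, and Section 6 concludes. All proofs are in Section S1.

## 2 SCMS Algorithm

For data $X_1,\dots,X_n\in\mathbb R^d$ and a bandwidth $h>0$, the KDE is
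$$f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
The following assumption is in force throughout.

**Assumption 1.** The kernel $K(x)=\hat K(\|x\|^2/2)$ is a probability density of class $C^2$. Its profile $\hat K$ is convex and non-increasing, with $\hat K'(0+)>-\infty$.

Examples are the Gaussian kernel and $K_p(x)\propto(1-\|x\|^2)_+^p$ for integers $p\ge3$. Let $\check f$ be defined like $f$, with $-\hat K'$ in place of $\hat K$. The MS vector is $m=h^2\nabla f/\check f$.

Two versions of the algorithm are in use, based on $\phi=\log f$ [2] and on $\phi=f$ [6]. Write $g=\nabla\phi$ and $H=\nabla^2\phi$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. For $1\le k<d$, let $P$ be the orthogonal projection onto the span of the eigenvectors of $\lambda_{k+1},\dots,\lambda_d$, with ties broken arbitrarily. The *ridge* is the set $\{Pg=0,\ \lambda_{k+1}<0\}$. From a point $y_1$ with $f(y_1)>0$, the algorithm generates
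$$y_{t+1}=F(y_t),\qquad F(x)=x+\zeta P(x)m(x)=x+\eta(x)P(x)g(x).\tag{1}$$
Here $\zeta\in(0,2)$ is a constant, usually $1$. The factor $\eta$ is $\zeta h^2/\check f$ if $\phi=f$, and $\zeta h^2f/\check f$ if $\phi=\log f$. Our theorems hold for both versions and every fixed $\zeta$.

Put $\delta_t=y_{t+1}-y_t$, and let $\Omega$ be the set of accumulation points of $(y_t)$. The next facts are essentially those of [4].

**Proposition 1.** The sequence $(y_t)$ is bounded, and $\phi(y_{t+1})-\phi(y_t)\ge c\|\delta_t\|^2$ for some $c>0$. Hence $\sum_t\|\delta_t\|^2<\infty$, and $\Omega$ is a compact connected subset of a level set of $\phi$.

**Definition 1.** The sequence $(y_t)$ is *regular* if, on a neighborhood of $\Omega$, the functions $f$ and $\check f$ are analytic and $\lambda_k>\lambda_{k+1}$.

For a regular sequence, $F$ is analytic near $\Omega$ and fixes every point of $\Omega$. The question is whether $\Omega$ is a single point.

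## 3 Related Work

Aliyari Ghassabeh, Linder and Takahara [4] showed that the density values converge and that the steps tend to zero. This does not imply convergence of the iterates. Zhang and Chen [5] proved linear convergence near the ridge, under hypotheses that include a spectral gap and a bound on the product of the gradient and the third derivatives.

Qiao and Polonik [6] showed that the algorithm can miss parts of the ridge. That result concerns which points occur as limits, rather than whether a limit exists. Most recently, Qiao [7] identified the attracting part of the ridge and proved R-linear convergence near it, assuming that the Jacobian of $Pg$ is uniformly negative definite on the range of $P$. In our counterexamples this Jacobian is singular on the range of $P$ along $\Omega$. We know of no published non-convergent SCMS sequence.

Gradient trajectories of $C^\infty$ functions can spiral without converging, but those of analytic functions cannot [8], [13]. The closest precedent for our examples is due to Dinh, Kurdyka and Orro [9]. They showed that the gradient of a polynomial, projected onto a non-integrable distribution, can have trajectories that accumulate on a cycle. Their distribution is chosen independently of the function. In (1) it is dictated by the Hessian, and the function must be the KDE of a finite sample.

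We borrow three further ideas. Theorem 1 combines the self-stabilizing bursts of gradient descent at the edge of stability, analyzed by Damian, Nichani and Lee [10], with the delayed loss of stability studied by Neishtadt [11]. Theorem 2 linearizes an eigenvector field along a closed integral curve, as Gutierrez and Sotomayor [12] did for lines of curvature. No theorem of these three papers is used.

## 4 Preliminaries: Łojasiewicz Inequality and Model Maps

We rely on two published results.

**Proposition 2 ([13]).** If $L$ is analytic near $x'$, there are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|L(x)-L(x')|^\vartheta\le C\|\nabla L(x)\|$ near $x'$.

In particular, $L$ is constant on a compact connected set of critical points, and a single pair $(C,\vartheta)$ works near that set.

**Proposition 3 ([14]).** Consider a probability measure of full support on a path-connected space, and a continuous integrable map from that space to $\mathbb R^N$. There is a finite set on which the unweighted average of the map equals its integral.

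The next proposition lets us prescribe the eigenvectors of $H$ by an arbitrary polynomial. Write
$$\rho(x)=(\|x\|^2-1)/2.$$
The map $F$ does not change if we replace $(\phi,\eta)$ by $(c_1\phi+c_2,\eta/c_1)$ with $c_1>0$. We call this a rescaling.

**Proposition 4 (Realization).** Fix $d$, $p\ge3$, $\zeta$, and the version of the algorithm. There is $\beta\in(0,1)$ with the following property. For each polynomial $\Psi$ of degree at most $p$ and all large $h$, there is a finite data set for the kernel $K_p$ such that $f$ and $\check f$ are polynomials on $\{\|x\|<2\}$ and, after a rescaling,
$$\phi=-\rho+\epsilon_h\,\Theta_h(\rho,\Psi)\tag{2}$$
there. The number $\epsilon_h>0$ and the analytic function $\Theta_h$ do not depend on $\Psi$. As $h\to\infty$,
$$\epsilon_h\to0,\qquad\Theta_h(\rho,\psi)\to\psi,\qquad\eta\to2\beta,$$
with all derivatives on compact sets, uniformly for bounded $\Psi$. Moreover, $\eta$ and its derivatives depend continuously on $\Psi$, and $\eta$ has every orthogonal symmetry of $\Psi$.

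By (2), $H$ has the same eigenvectors as $\nabla^2[\Theta_h(\rho,\Psi)]$. Consider a compact subset of the ball on which the $k$th and $(k+1)$th eigenvalues of $\nabla^2\Psi$ differ. For large $h$ we have $0>\lambda_k>\lambda_{k+1}$ there, and $F$ converges with all derivatives to the *model map*
$$F_\Psi(x)=x-2\beta P_\Psi(x)\,x,\tag{3}$$
where $P_\Psi$ is the projection formed from $\nabla^2\Psi$. Non-convergence does not survive arbitrary perturbations of (3), so the proofs also use the exact form (2).

## 5 Main Results: Range of Convergence of SCMS Algorithm

### 5.1 Failure of Convergence

We begin with ridge curves, the most common target in applications.

**Theorem 1 (Non-convergence for ridge curves).** Let $k=1$, $d\ge4$, and $K=K_p$ with $p\ge12$. There are a finite data set, a bandwidth, and a non-empty open set of initial points for which $(y_t)$ is regular and $\Omega$ is a circular arc of positive length contained in the ridge.

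For $k=1$, the iteration resembles a descent method for $\|g\|^2$ within a level set of $\phi$ (Lemma S1). In the example, the iterates creep along a U-shaped valley toward its lowest point. That point is slightly unstable in a further direction, in which the iteration overshoots. The resulting burst of oscillation raises the density and leaves the iterate at the other end of the U. After each burst the valley is thinner but equally long, so excursions of a fixed size recur forever.

For ridges of higher dimension there is a second mechanism, which needs no overshooting.

**Theorem 2 (Non-convergence for ridge surfaces).** Let $2\le k<d$ and $K=K_p$ with $p\ge8$. There are a finite data set, a bandwidth, and a non-empty open set of initial points for which $(y_t)$ is regular and $\Omega$ is a smooth closed curve contained in the ridge. Moreover, $\|\delta_t\|\asymp1/t$.

In both theorems the KDE is a single polynomial on a ball containing the whole trajectory. It therefore has the Łojasiewicz property, and the MS algorithm converges on the same data by [1, Theorem 2].

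### 5.2 Convergence in the Remaining Cases

Call $y\in\Omega$ a *flip point* if $-1$ is an eigenvalue of the Jacobian $DF(y)$.

**Theorem 3 (Convergence for ridge curves).** Let $k=1$, and let $(y_t)$ be regular.

- **(a)** If $\Omega$ has no flip point, then $\sum_t\|\delta_t\|<\infty$.
- **(b)** If $d\le3$, then $(y_t)$ converges.

The proof applies the Łojasiewicz inequality to the Lagrangian for minimizing $\|g\|^2$ on a level set of $\phi$. Part (a) shows that the overshooting in Theorem 1 cannot be avoided. Together, the three theorems give the following classification.

**Theorem 4 (Corollary of Theorems 1–3).** Let $1\le k<d$. All regular SCMS sequences converge, for all kernels satisfying Assumption 1, all data, and all bandwidths, if and only if $k=1$ and $d\le3$. The same holds if only piecewise polynomial kernels are allowed.

| Dimensions | Convergence | Source |
|---|---|---|
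| $k=0$ (MS algorithm) | guaranteed | [1] |
| $k=1$, $d\le3$ | guaranteed for regular sequences | Theorem 3 |
| $k=1$, $d\ge4$ | can fail on an open set | Theorem 1 |
| $2\le k<d$ | can fail on an open set | Theorem 2 |

The conclusion of Theorem 3(b) cannot be strengthened to the finite length obtained in [1].

**Proposition 5 (Infinite length).** Let $d=2$, $k=1$, $h=\zeta=1$, and $\phi=\log f$. For the Gaussian kernel and the three data points $(1,0)$ and $(0,\pm\frac35)$, there is a regular convergent sequence with $\sum_t\|\delta_t\|=\infty$.

## 6 Conclusion and Future Work

The convergence guarantee of [1] extends to regular SCMS sequences exactly for ridge curves in dimensions two and three. In all other cases, analyticity and a spectral gap are insufficient, whatever constant $\zeta$ is fixed in advance.

Our data sets are specially arranged, and we make no claim about generic data. The bounds $p\ge8$ and $p\ge12$ are the degrees of the polynomials we use and have not been optimized. In particular, Theorems 1 and 2 do not cover the triweight or the Gaussian kernel. It would be useful to find the smallest $p$ for each $(d,k)$.

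## S1 Proofs of Theorems

A superscript $+$ denotes the value after one iteration. The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Proposition 1

Convexity of the profile gives
$$f(y+\delta)\ge f(y)+\nabla f(y)\cdot\delta-\frac{\check f(y)}{2h^2}\|\delta\|^2.\tag{S1}$$
For $\delta=\zeta Pm$, the increase is at least $(\frac1\zeta-\frac12)h^{-2}\check f(y)\|\delta\|^2$. The iterates therefore stay in the compact set $\{f\ge f(y_1)\}$. On this set $\check f$ is continuous and positive, because $\hat K'<0$ wherever $\hat K>0$. This proves the inequality for both choices of $\phi$. Finally, a bounded sequence whose steps tend to zero has a connected set of accumulation points. ∎

### Proof of Proposition 4

Let $\kappa(\xi)=(1-\|\xi\|^2)^p$, without truncation. The span of the translates $\kappa(\cdot-y)$, $\|y\|\le\frac12$, contains all derivatives of $\kappa$. If $Y$ is a harmonic form of degree $l\le p$, then $Y(\partial)\kappa$ is a non-zero multiple of $Y\cdot(1-\|\xi\|^2)^{p-l}$. The Laplacian maps $Y\|\xi\|^{2j}$ to $2j(2j+2l+d-2)Y\|\xi\|^{2j-2}$. Hence the span contains $Y\|\xi\|^{2j}$ whenever $l+j\le p$, and so it contains every polynomial $Q$ of degree at most $p$.

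It follows that there is a linear map $Q\mapsto w_Q$, into continuous functions on $\{\|y\|\le\frac12\}$, such that
$$\int\kappa(\xi-y)w_Q(y)\,dy=Q(\xi).$$
Averaging over the orthogonal group makes this map equivariant. Extend $w_Q$ by zero.

Fix a small $\mu>0$. If $\phi=f$, let $E(\xi)=1-\mu\|\xi\|^2/2$. If $\phi=\log f$, let $E$ be the Taylor polynomial of degree $p$ of $e^{-\mu\|\xi\|^2/2}$. On the ball $\|y\|\le1-2/h$, define
$$w=\Big(\int_{\|\xi\|\le1}\kappa\Big)^{-1}+w_Q,\qquad Q(\xi)=E(\xi)-1+h^{-p-1/2}\Psi(h\xi).$$
The coefficients of $Q$ are $O(\mu)+O(h^{-1/2})$, so $w>0$ for large $h$. By Proposition 3, some finite set has the same moments up to degree $2p$ as the normalized measure $w\,dy$. Take $h$ times this set as the data.

For $\|x\|<2$ no kernel is truncated. Thus, up to a common positive factor,
$$f(x)=E(x/h)+h^{-p-1/2}\Psi(x)+E_h(x),\qquad \check f(x)=2p\int(1-\|x/h-y\|^2)^{p-1}w(y)\,dy.$$
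Here $E_h$ is a radial polynomial of degree at most $2p$, independent of $\Psi$. It accounts for the kernel mass lost by restricting the constant part of $w$ to the ball. That mass lies in the shell $1-4/h<\|x/h-y\|<1$. Hence $E_h=O(h^{-p-1})$ for $\|x\|<2$, and its coefficients obey the same bound.

Multiplying $f$ or $\log f$ by $h^2/\mu$ and subtracting a constant gives (2), with $\epsilon_h=h^{3/2-p}/\mu$. The rescaled $\eta$ is $\zeta\mu/\check f$ or $\zeta\mu f/\check f$. As $h\to\infty$, $f$ tends to $1$, and $\check f$ tends to a constant that is bounded away from zero for small $\mu$. So $\eta$ tends to a constant $2\beta$, and $\beta\in(0,1)$ if $\mu$ is small. Continuity and symmetry follow from the choice of $w_Q$. ∎

### Technical Lemma for Theorems 1 and 3

For $k=1$, put
$$G=\tfrac12\|g\|^2,\qquad S=(\lambda_1I-H)/\eta,\qquad\delta(x)=F(x)-x.$$
Since $\nabla G=Hg$ and $SP=S$, we have
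$$S\delta=\lambda_1g-\nabla G,\qquad g\cdot\delta=\|\delta\|^2/\eta.\tag{S2}$$

**Lemma S1.** Consider a compact set of fixed points near which $\phi$ and $\eta$ are analytic, $\lambda_1>\lambda_2$, and $g\ne0$. Let $(\xi,r)$ be analytic coordinates in which $r$ is a function of $\phi$. Then, near that set,
$$\xi^+=\xi-A\nabla_\xi G+O(\|\delta\|^2),\qquad r^+=r+O(\|\delta\|^2),\qquad\|\delta\|\asymp\|\nabla_\xi G\|,$$
where $A$ is an analytic, symmetric, positive definite matrix function.

*Proof.* The estimate for $r^+$ follows from the second identity in (S2). Hence $\delta=E(\xi^+-\xi)+O(\|\delta\|^2)$, where $E=\partial x/\partial\xi$. The columns of $E$ are orthogonal to $g$, so the first identity gives $\nabla_\xi G=-E^\top S\delta$. At a fixed point, the kernel of the positive semidefinite matrix $S$ is spanned by $g$. Thus $A=(E^\top SE)^{-1}$ is positive definite, and the claims follow. ∎

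### Proof of Theorem 1

**Construction.** Write $x=(x_1,\theta,s,z)$ with $z\in\mathbb R^{d-3}$, and put $u=\|z\|^2$ and $D=|\rho|+|s|$. Let $\alpha,\tau>0$ be small parameters. We use $(\theta,s,\rho,z)$ as coordinates near the arc
$$\Gamma=\{\rho=s=0,\ z=0,\ x_1>0,\ |\theta|\le3\tau\}.$$
Define
$$V(\theta,\sigma)=\Big(\frac\theta\tau-(\sigma-1)(2-\sigma)\Big)^2+\frac{(\sigma-1)^2}{100},\qquad\psi=-\int_0^\rho v^4\,V(\theta,s/v)\,dv,$$
$$b=b_0+b_1\theta+\theta^2+3\alpha s+\tfrac12(\beta^{-1}-\beta^{-2}-4\alpha)\rho,\qquad\Psi=\tfrac12\rho^2+\psi+\tfrac12\rho\,b\,u,$$
where $(b_0,b_1)$ is close to $(-1/\beta,0)$. The function $\psi$ is a polynomial, homogeneous of degree five in $(s,\rho)$, and $\Psi$ has degree $12$ in $x$. On $\Gamma$ we have $\nabla^2\Psi=xx^\top$, whose largest eigenvalue is simple. Take the data from Proposition 4.

Put $\bar x=(\theta,s,\rho)$. By the orthogonal symmetry in $z$, both $F$ and $F_\Psi$ have the form
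$$\bar x^+=F_0(\bar x)+u\,Y(\bar x,u),\qquad z^+=M(\bar x,u)\,z,\tag{S3}$$
with $F_0$, $Y$, $M$ analytic. Let $Y_\rho$ and $Y_s$ denote the components of $Y(0,0)$.

**Choice of parameters.** We first compute $M$ for the model map. The term $\psi$ contributes $O(D^2)$, so we omit it. Put $B=\rho b$, and regard $z$ as a vector in $\mathbb R^d$. Substitution into $\nabla^2\Psi$ shows that its leading eigenvector is parallel to $x+\chi z+O(u)$, where
$$\chi=\frac{B+x\cdot\nabla B}{\|x\|^2-B}=b+\rho\,\frac{b+b^2+x\cdot\nabla b}{\|x\|^2-\rho b}.$$
By (3), $M=1+2\beta\chi+O(D^2+u)$. For $(b_0,b_1)=(-1/\beta,0)$ this reads
$$M=-1+2\beta\{\theta^2-\alpha(4\rho-3s)\}+O(\theta^2|\rho|+D^2+u).\tag{S4}$$

The model map satisfies $x\cdot\delta=-\|\delta\|^2/(2\beta)$, and $\delta=-2z+O(u)$ at $\bar x=0$. Therefore $Y_\rho=-2(1-\beta)/\beta<0$. The vector $Y(0,0)$ depends only on derivatives of $\Psi$ of order at most four, so it is unaffected by $\psi$. For $\alpha=0$, the polynomial $\Psi-\psi$ is even in $s$. Hence $Y_s=O(\alpha)$, uniformly in $\tau$.

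For the true map, the pair $(M,\partial_\theta M)$ at $(\bar x,u)=(0,0)$ is a continuous function of $(b_0,b_1)$. As $h\to\infty$ it tends locally uniformly to $(1+2\beta b_0,2\beta b_1)$. By Brouwer's theorem, we can choose $(b_0,b_1)\to(-1/\beta,0)$ so that the pair equals $(-1,0)$ exactly. Then
$$\log|M|=-a_0(\theta)\theta^2+a_1(\theta)\rho-a_2(\theta)s+O(D^2+u).\tag{S5}$$

Now take $\alpha$ small, then $\tau$ small, then $h$ large. By (S4), this makes $a_1/a_2$ as close to $4/3$, and $Y_s/Y_\rho$ as close to $0$, as we wish. We can thus ensure the following.

- Near $\Gamma$ we have $|M|\ge\frac12$, $a_0\ge\beta$, $a_2>0$, and $1.3<a_1/a_2<1.4$.
- With $a(\rho,s)=a_1(0)\rho-a_2(0)s$, the number $\nu=-a(Y_\rho,Y_s)$ is positive.
- The point
$$(r^*,s^*)=(1,1)+\frac{2a(1,1)}\nu(Y_\rho,Y_s)\tag{S6}$$
satisfies $0.4<r^*<0.6$ and $|s^*/r^*-2|<0.01$. Its limiting value is $(\frac12,1)$.

The data are now fixed, and constants may depend on them.

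**The map $F_0$.** Put $\phi_0(\rho)=-\rho+\epsilon_h\Theta_h(\rho,\rho^2/2)$, so that $\phi_0'(0)<0$. On the invariant subspace $z=0$, formula (2) gives $\phi=\phi_0(\rho)+c_0\psi+O(D^6)$ with $c_0>0$. We replace the coordinate $\rho$ by
$$r=\phi_0^{-1}(\phi|_{z=0})=\rho+O(D^5).$$
This does not affect (S5) or $Y(0,0)$. Put $\sigma=s/r$. Since $x\cdot\nabla\psi=\partial_\rho\psi+O(D^5)$, on $z=0$ we obtain
$$G=G_0(r)+c_1r^4\,\tilde V(\theta,\sigma,r),\qquad\tilde V(\theta,\sigma,0)=V(\theta,\sigma),\tag{S7}$$
where $c_1>0$, and $G_0$ and $\tilde V$ are analytic. The difference $G-G_0(r)$ vanishes to fourth order on $\Gamma$. Lemma S1 applies to $F_0$ with $\xi=(\theta,s)$, and in particular $F_0(\bar x)-\bar x=O(D^3)$.

Let $\mathcal D=\{V\le1/64\}$. This set is compact, and $|\theta|<3\tau$ on it. The function $V$ is the sum of the squares of two global coordinates on the plane. So for small $r$, the function $\tilde V(\cdot,\cdot,r)$ is strongly convex on $\mathcal D$ in those coordinates, with minimizer $(\theta,\sigma)=(0,1)+O(r)$. Let $\mathcal V$ be $\tilde V$ minus this minimum. Then $\mathcal V=V+O(r)$, and $e=\|\nabla_{\theta,s}G\|$ satisfies
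$$c\,r^4\mathcal V^{1/2}\le e\le C r^3\quad\text{on }\mathcal D.\tag{S8}$$

For a small $R_0>0$, define the non-empty open set
$$\mathcal A=\{0<r<R_0,\ \ |\theta|<r^{2/3},\ \ |\sigma-1|<r^{2/3},\ \ r^{11}<u<r^9\}.$$

**Claim S1.** An orbit starting in $\mathcal A$ with $r=R$ returns to $\mathcal A$ with $r<2R/3$. Meanwhile it stays within $O(R)$ of $\Gamma$ and visits $\{\theta\ge\tau/9\}$.

The claim implies the theorem. Indeed, it shows that $\Omega\subseteq\Gamma$, and that $\Omega$ contains points with $\theta=0$ and with $\theta\ge\tau/9$. We prove it in two phases. All asymptotic estimates refer to $R\to0$.

**First phase: the burst.** Consider the first $N=\lceil R^{-3/2}\rceil$ steps, provisionally only while
$$|\theta|\le2R^{2/3},\qquad|r|+|s|\le C_*R,\qquad u\le C_*R^2,$$
where $C_*$ is a large constant. Put $Z=a(r,s)/R$, $w=u/R^2$, and $Z_*=a(1,1)>0$. By (S3) and (S5),
$$Z^+=Z-\nu Rw\{1+O(R^{2/3})\}+O(R^2),\qquad w^+=w\{1+2RZ+O(R^{4/3})\}.\tag{S9}$$
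Summing the first relation shows that $R\sum w=O(1)$, and that $Z$ is non-increasing up to a total error $o(1)$. The quantity $Z^2+\nu w$ changes by $O(R^{4/3}w+R^2)$ per step. Hence at every time,
$$Z^2+\nu w=Z_*^2+o(1),\qquad\nu R\sum w=Z_*-Z+o(1),\tag{S10}$$
where the sum runs over the preceding steps. The total displacement of $(\theta,s,r)$ is $Y(0,0)\sum u+o(R)$. By (S10), this displacement divided by $R$, and also $w$, are bounded independently of $C_*$. So the provisional bounds persist for all $N$ steps.

Since $\sum w=O(1/R)$, some time in $[N/4,N/2]$ has $w=O(R^{1/2})$. At that time $Z=\pm Z_*+o(1)$. With the plus sign we would have $Z\ge Z_*/2$ at all earlier times, and (S9) would give $w\ge R^9\exp(cR^{-1/2})$, a contradiction. Therefore $Z\le-Z_*/2$ on $[N/2,N]$.

At time $N$ we thus have $w\le C\exp(-cR^{-1/2})$ and $Z=-Z_*+o(1)$. By (S6) and (S10),
$$(r,s)=R(r^*,s^*)+o(R),\qquad\theta=o(1),\qquad u<R^{10}.$$
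In particular $V<0.011<1/64$. Also $\log u\ge-CN$, since $|M|\ge\frac12$.

**Second phase: the excursion.** Restart the clock at $0$. Let $T$ be the first time at which $u>R^{10}$, or $\lceil R^{-6}\rceil$ if that comes first. Consider $t<T$, provisionally only while $(\theta,\sigma)\in\mathcal D$ and $R/3<r<2R/3$.

As a function of $(\theta,s,r)$, $\mathcal V$ has first derivatives $O(R^{-1})$ and second derivatives $O(R^{-2})$. So Lemma S1, (S3) and (S7) give
$$\mathcal V^+\le\mathcal V-cR^{-4}e^2+O(R^9),$$
$$|r^+-r|\le C(e^2+R^{10}),\qquad|\theta^+-\theta|+|s^+-s|\le C(e+R^{10}).$$
Summing, and using (S8), we get
$$\mathcal V_t\le(1-cR^4)^t\,\mathcal V_0+O(R^3),\qquad\sum e^2=O(R^4),\qquad r_t=r_0+O(R^4).\tag{S11}$$
Hence the provisional conditions hold up to time $T$. With $N_1=\lceil R^{-9/2}\rceil$, we also get
$$(\theta_t,\sigma_t)=(0,1)+O(R)\qquad\text{for }N_1\le t\le T.\tag{S12}$$

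By (S5), $u$ decreases as long as $\sigma\ge3/2$. Together with (S12), this shows that $\sigma$ first falls below $3/2$ at a time $t_1\le N_1$ with $t_1<T$. Each step changes $\sigma$ by $O(R^2)$, and points of $\mathcal D$ with $\sigma=3/2$ have $\theta\ge\tau/8$. So $\theta_{t_1}\ge\tau/9$.

By (S11) and the Cauchy–Schwarz inequality, the last passage of $\theta$ from $\tau/18$ to $\theta_{t_1}$ takes at least $cR^{-4}$ steps. During this passage $\log|M|\le-c$, so $\log u_{t_1}\le-cR^{-4}$. At every step $\log|M|\le CR$, so $\log u$ gains only $O(R^{-7/2})$ up to time $N_1$. Therefore $T>N_1$.

We have $\log u_{N_1}\ge-CN_1$. From then on, (S5) and (S12) give $\log|M|\ge cR$. Hence $T=O(R^{-11/2})<R^{-6}$, and $R^{10}<u_T\le2R^{10}$. By (S11) and (S12), the orbit is in $\mathcal A$ at time $T$. This proves Claim S1 and the theorem. ∎

### Proof of Theorem 2

**Construction.** Write $x=(x_{\rm I},x_{\rm II},x_{\rm III})\in\mathbb R^3\times\mathbb R^{k-2}\times\mathbb R^{d-k-1}$, with $x_{\rm I}=(x_1,x_2,x_3)$ and $\rho_{\rm I}=(\|x_{\rm I}\|^2-1)/2$. Let $\gamma$ be twice the polar angle of $(x_1,x_2)$. Let $B$ and $J$ be the quadratic forms, and $A_1$ the quartic form, in $(x_1,x_2)$ whose values on the unit circle are
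$$B=\sin\gamma,\qquad J=\frac2\beta(\sin\gamma+\cos\gamma),\qquad A_1=-\frac12(\sin2\gamma+\cos2\gamma).$$
For small $\alpha,\tau>0$, put $A=1+\alpha A_1$, $Q=(B+J)/3$, and
$$\Psi=\frac12A\rho_{\rm I}^2+\frac12\Big\{\frac{x_3}\tau-Q-\rho_{\rm I}(B-Q)\Big\}^2+\frac12\|x_{\rm II}\|^2-\frac12\|x_{\rm III}\|^2.$$
This polynomial has degree $8$. Take the data from Proposition 4.

The set $\Gamma=\{\rho_{\rm I}=0,\ x_3=\tau Q\}\subset\mathbb R^3$ is a closed curve near the equator. Let $\mathbf c(\sigma)$ be its counterclockwise arc-length parametrization. Let $N$ be the matrix with columns $\mathbf c$ and $\mathbf c\times\mathbf c'$, and put $b=-N^\top\mathbf c''$. Then
$$\mathbf c''=-Nb,\qquad N'=\mathbf c'b^\top,\qquad b_1=1.$$

On $\Gamma$, the Hessian of $\Psi$ in $x_{\rm I}$ is $N\Delta N^\top$, where $\Delta(\sigma)$ is a positive definite $2\times2$ matrix. So $\nabla^2\Psi$ has $k$ positive eigenvalues there, followed by a simple zero eigenvalue with eigenvector $\mathbf c'$. Put $a=\Delta^{-1}(1,0)^\top$ and $q=\Delta b$, so that $a\cdot q=1$. The iterates will follow the periodic linear system
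$$w'=-\beta\,(a'\cdot w)\,q.\tag{S13}$$

**Claim S2.** For suitable $\alpha$ and $\tau$, the Floquet multipliers of (S13) satisfy $0<\mu_2<\mu_1<1$, and a Floquet solution for $\mu_1$ has $a'\cdot w<0$ everywhere.

*Proof.* The system is invariant under reparametrization, so we use $\gamma\in[0,4\pi]$. With $T=\operatorname{diag}(1,\tau)$, it is also invariant under replacing $(w,\Delta,b)$ by $(Tw,T\Delta T,T^{-1}b)$.

As $\tau\to0$, we have $\mathbf c=(\cos\frac\gamma2,\sin\frac\gamma2,\tau Q)+O(\tau^2)$, whence $b_2=3\tau Q+O(\tau^2)$. The differential of the expression in braces in $\Psi$, applied to $NT\xi$, tends to $\xi_2-B\xi_1$. Therefore, with all derivatives,
$$T\Delta T\to\begin{pmatrix}A+B^2&-B\\-B&1\end{pmatrix},\qquad T^{-1}b\to\begin{pmatrix}1\\B+J\end{pmatrix}.$$
The asserted properties are open. So it suffices to prove them for the limit system, in which $a=(1,B)/A$ and $q=(A-BJ,J)$.

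For $\alpha=0$, this system has the constant solution $(1,0)$, and $w_2'=-\beta JB'w_2$. Since $\beta JB'$ has mean $1$, the multipliers are $1$ and $e^{-4\pi}$. For small $\alpha$ they remain positive and distinct, and the leading Floquet solution is $w=(1+O(\alpha),\ \alpha n+O(\alpha^2))$ for a periodic function $n$. Expanding (S13) gives
$$-a'\cdot w=\alpha(A_1'-B'n)+O(\alpha^2),\qquad n'=\beta J\,(A_1'-B'n).$$
The equation for $n$ has exactly one periodic solution. It is $n=2(\sin\gamma-\cos\gamma)$, for which $A_1'-B'n\equiv1$. Hence $a'\cdot w<0$ for small $\alpha>0$. Finally, $a\cdot w>0$ and $(a\cdot w)'=(1-\beta)\,a'\cdot w<0$, so $\mu_1<1$. ∎

**One step near the curve.** Fix such $\alpha$ and $\tau$. Near $\Gamma\times\{0\}$, the model map multiplies $x_{\rm III}$ by $1-2\beta$. By symmetry and Proposition 4, for large $h$ the true map satisfies $\|x_{\rm III}^+\|\le\varsigma\|x_{\rm III}\|$ there, with a constant $\varsigma<1$.

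On $x_{\rm III}=0$, the map is $x\mapsto x+\ell v$. Here $v$ is the unit eigenvector of $\lambda_{k+1}$ close to $\mathbf c'$, and $\ell=\eta\,v\cdot g$. Write $x_{\rm I}=\mathbf c(\sigma)+N(\sigma)\xi$ and $w=\Delta(\sigma)\xi$.

On each loop $\Gamma\times\{x_{\rm II}\}\times\{0\}$, the quantities $\rho$, $\Psi$ and $\nabla\Psi=(0,x_{\rm II},0)$ are constant. By (2), $g=\lambda x+\lambda'(0,x_{\rm II},0)$ along the loop, for constants $\lambda$ and $\lambda'$. Thus $g\cdot\mathbf c'=0$, and differentiation along the loop gives $H\mathbf c'=\lambda\mathbf c'$. So, exactly for the true map,
$$v=\mathbf c',\quad\ell=0\qquad\text{when }\xi=0.\tag{S14}$$

We next compute the linear terms in $\xi$ for the model map. Symmetry of third derivatives gives
$$N^\top\nabla^3\Psi[N\xi,\mathbf c']=N^\top(N\Delta N^\top)'N\xi=\Delta'\xi.$$
First-order perturbation of the eigenvector then yields $v=\mathbf c'-N\Delta^{-1}\Delta'\xi+O(\|\xi\|^2)$. Consequently $v\cdot x=a'\cdot w+O(\|\xi\|^2)$.

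Let $\iota>0$ be arbitrary. By (S14) and the convergence in Proposition 4, for large $h$ and small $\|w\|$ and $\|x_{\rm II}\|$, the true map satisfies
$$v=\mathbf c'-N\Delta^{-1}\Delta'\xi+O(\iota\|w\|),\qquad\ell=-2\beta\,a'\cdot w+O(\iota\|w\|).\tag{S15}$$
The implied constants here and below do not depend on $\iota$.

Expand $x_{\rm I}^+=\mathbf c(\sigma^+)+N(\sigma^+)\xi^+$ about $\sigma$, and compare tangential and normal components. This gives
$$\sigma^+=\sigma+\ell\{1+O(\|w\|)\},\qquad\xi^+=\xi+\ell N^\top v_{\rm I}+\tfrac12\ell^2b+O(|\ell|\|w\|^2).$$
On multiplying by $\Delta(\sigma^+)$, the terms containing $\Delta'$ cancel. We obtain
$$w^+=w+\ell\{-\beta(a'\cdot w)q+O(\iota\|w\|)\},\qquad x_{\rm II}^+=x_{\rm II}+O(|\ell|\|w\|).\tag{S16}$$

**An invariant open set.** By Claim S2, the Floquet solutions are $e^{-\nu_i\sigma}p_i(\sigma)$, with $p_i$ periodic, $0<\nu_1<\nu_2$, and $a'\cdot p_1<0$. Write $w=\omega_1p_1+\omega_2p_2$. By (S15), there is $\kappa>0$ such that $\ell\asymp\omega_1$ on the cone $|\omega_2|<\kappa\omega_1$, for all small $\iota$. On this cone (S16) becomes
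$$\omega_i^+=(1-\nu_i\ell)\,\omega_i+O(\iota\ell\omega_1),\qquad i=1,2.\tag{S17}$$
Allowing $\|x_{\rm III}\|<\omega_1^3$ adds only $O(\omega_1^3)$ to each of these increments, which the error terms absorb.

Choose $\iota$ small compared with $\nu_1$ and $\kappa(\nu_2-\nu_1)$. Then (S17) preserves the cone, and $\omega_1-\omega_1^+\asymp\omega_1^2$. By (S16), $\|x_{\rm II}^+-x_{\rm II}\|\le C_0(\omega_1-\omega_1^+)$ for some $C_0>0$. Also $\varsigma\omega_1^3<(\omega_1^+)^3$ when $\omega_1$ is small. Hence, for small $\epsilon>0$, the non-empty open set
$$\{|\omega_2|<\kappa\omega_1,\quad\|x_{\rm II}\|+C_0\omega_1<\epsilon,\quad\|x_{\rm III}\|<\omega_1^3\}$$
is mapped into itself.

Along any orbit in this set, $\omega_1\asymp1/t$, the component $x_{\rm II}$ converges, and $\sigma_{t+1}-\sigma_t\asymp\|\delta_t\|\asymp1/t$. So $\sigma_t\to\infty$, and $\Omega=\Gamma\times\{\lim x_{\rm II}\}\times\{0\}$. ∎

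### Proof of Theorem 3

Let $\phi_\infty=\lim\phi(y_t)$ and $r=\phi_\infty-\phi$. A subscript $t$ denotes evaluation at $y_t$, and we abbreviate $l_t=\lambda_1(y_t)$. All times considered are large. If some $r_t$ vanishes, the sequence is eventually constant, so we assume $r_t>0$. By Proposition 1 and (S2),
$$r_t-r_{t+1}\asymp\|\delta_t\|^2.\tag{S18}$$

**Steps of finite total length.** The function $-G(x)-\lambda r(x)$ of $(x,\lambda)$ has gradient $(S\delta,-r)$ at $\lambda=\lambda_1(x)$. So $\{(y,\lambda_1(y)):y\in\Omega\}$ is a compact connected set of its critical points. By Proposition 2, $G$ has a constant value $G_\infty$ on $\Omega$, and
$$|G_\infty-G_t-l_tr_t|^\vartheta\le C(\|\delta_t\|+r_t).\tag{S19}$$
Define
$$W_t=G_\infty-G_t+\tfrac14\delta_t^\top S_t\delta_t,\qquad\Lambda_t=W_t/r_t.$$
Fix any $\kappa>0$, and call $t$ *fast* if $|\Lambda_t-l_t|\ge\kappa/4$. At a fast time, (S19) gives $\|\delta_t\|\ge cr_t^\vartheta$. By (S18), $\|\delta_t\|\le C(r_t-r_{t+1})r_t^{-\vartheta}$ at such a time. Since $\vartheta<1$,
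$$\sum_{t\text{ fast}}\|\delta_t\|<\infty.\tag{S20}$$

**A monotonicity estimate.** We have $\delta_{t+1}=DF(y_t)\delta_t+O(\|\delta_t\|^2)$. The gradient of $-G-l_tr$ equals $S_t\delta_t$ at $y_t$, and $S_{t+1}\delta_{t+1}+(l_t-l_{t+1})g_{t+1}$ at $y_{t+1}$. Since $g_{t+1}\cdot\delta_t=O(\|\delta_t\|^2)$, the trapezoidal rule gives
$$G_t-G_{t+1}+l_t(r_t-r_{t+1})=\tfrac12\delta_t^\top S_t(\delta_t+\delta_{t+1})+O(\|\delta_t\|^3).$$
Equivalently,
$$W_{t+1}-W_t+l_t(r_t-r_{t+1})=\tfrac14(\delta_t+\delta_{t+1})^\top S_t(\delta_t+\delta_{t+1})+O(\|\delta_t\|^3).$$

Suppose that $y_t$ lies outside a given open neighborhood of the flip points. Then $\|\delta_t+\delta_{t+1}\|\ge c\|\delta_t\|$. This vector is within $O(\|\delta_t\|^2)$ of the range of $P_t$, on which $S_t$ is uniformly positive definite. So there is $\kappa>0$, depending on the neighborhood, such that
$$W_t-W_{t+1}\le(l_t-\kappa)(r_t-r_{t+1}).\tag{S21}$$
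This can be rewritten as
$$\Lambda_{t+1}-\Lambda_t\ge(\Lambda_t-l_t+\kappa)\frac{r_t-r_{t+1}}{r_{t+1}}.\tag{S22}$$
We use this $\kappa$ in the definition of fast times.

**Proof of (a).** Here (S21) holds at all large times. Let $\bar l=\limsup l_t$. Summing (S21) and using $W_t\to0$, we get $\Lambda_t\le\bar l-3\kappa/4$ for large $t$. Hence every large $t$ with $l_t\ge\bar l-\kappa/2$ is fast.

Start from a sufficiently late time with $l_t\ge\bar l-\kappa/4$. By (S20), all the remaining fast steps together change $\lambda_1$ by less than $\kappa/4$. By induction every later time is fast, and (S20) proves (a).

**Proof of (b): local form at a flip point.** Suppose that $d\le3$ and that $\Omega$ is not a single point. By (a) there is a flip point $y$. If $g(y)=0$, then $DF(y)=I+\eta PH$, and (S1) gives $\eta H\succeq-\zeta I$. This excludes the eigenvalue $-1$, so $g(y)\ne0$.

By Lemma S1, the eigenvalues of $DF(y)$ are $1$ and those of $I-A\nabla_\xi^2G$. So $\nabla^2_\xi G$ has a positive eigenvalue at $y$. It is also singular, because $y$ is not isolated in $\Omega$ and $r=0$, $\nabla_\xi G=0$ on $\Omega$. Hence $d=3$ and $\nabla_\xi^2G$ has rank one.

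The Morse lemma with parameters now gives analytic coordinates $(\theta,s,r)$ centered at $y$ in which
$$G=U(\theta,r)+s^2.$$
Locally $\Omega\subseteq\{s=r=0\}$, and analyticity forces $U(\theta,0)\equiv G_\infty$. The curve $s=r=0$ consists of fixed points, and (S2) gives $\lambda_1=-\partial_rU$ on it.

Put $\tilde\theta=\theta-sA_{12}/A_{22}$. Since $s=O(\|\delta\|)$, Lemma S1 gives
$$\tilde\theta^+-\tilde\theta=-\frac{\det A}{A_{22}}\,\partial_\theta U+O(\|\delta\|^2).\tag{S23}$$
The error terms are summable along the orbit.

Take a small box $|\theta|<4b$ around $y$ whose closure does not contain $\Omega$. Call its part $|\theta|<b$ the *core*. The orbit visits the core and leaves the box infinitely often. Within the box, $s$, $r$ and $\tilde\theta-\theta$ tend to zero, so the orbit enters and leaves through the ends $\theta=\pm4b$. By (S23), $\partial_\theta U$ is not identically zero. Write
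$$-\partial_\theta U=r^j\{\upsilon(\theta)+O(r)\},\qquad j\ge1,\quad\upsilon\not\equiv0.$$
Shrink $b$ so that $\upsilon\ne0$ for $0<|\theta|\le4b$. By (S23), each half of the box can be crossed only in the direction given by the sign of $\upsilon$ there. So the orbit enters and leaves through opposite ends, and $\upsilon$ does not change sign at $0$. We orient $\theta$ so that $\upsilon\ge0$. It also follows that $\Omega$ coincides with the curve $s=r=0$ near $y$.

**There are finitely many flip points.** The function $\det(I+DF)$ is analytic along this curve. Hence the non-isolated flip points form an open and closed subset of $\Omega$. If that subset were non-empty, $\Omega$ would be a closed analytic curve of flip points.

In that case we could choose the coordinates above along the whole curve, with $\theta$ periodic: take tubular coordinates, solve $\partial_sG=0$, and shift and rescale $s$. Then $\upsilon$ would be the derivative of a periodic function, not identically zero and never changing sign. This is impossible. So the flip points are finite in number, and we take their boxes disjoint. Let $\kappa$ correspond to the union of their cores.

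**Entry and exit times.** For the $i$th box, define the analytic function
$$L_i(r)=\{G_\infty-U(0,r)\}/r.$$
Fix a small $\epsilon>0$. Every late crossing of $[-3b,-2b]$ or $[2b,3b]$ contains a time with $\|\delta_t\|^2\le\epsilon r_t^j$. Otherwise (S23) would bound the length of the crossing by $C\epsilon^{-1}\sum\|\delta_t\|^2=o(1)$. At such a time,
$$\Lambda_t=L_i(r_t)+r_t^{j-1}\Big\{\int_0^{\theta_t}\upsilon+O(\epsilon+r_t)\Big\},\qquad\Lambda_t=l_t+O(\epsilon)+o(1).$$
Consequently, each late stay in the $i$th box that meets the core contains the following two times.

- An *entry time*, before the first visit to the core, with $\Lambda_t<L_i(r_t)$.
- An *exit time*, after the last visit to the core, which is not fast and has $\Lambda_t>L_i(r_t)$.

**The contradiction.** Consider the interval from an exit time of box $i$ to the next entry time, say of box $i'$. The orbit avoids the cores in this interval, so (S22) holds there.

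We claim that $\Lambda_t>l_t-\kappa/2$ throughout the interval. Argue by induction, and let $t'\le t$ be the last time that is not fast. By (S20), $l_t=l_{t'}+o(1)$. By (S22) and the induction hypothesis, $\Lambda_t\ge\Lambda_{t'}>l_{t'}-\kappa/4$. This proves the claim.

Now (S22) gives $\Lambda_{t+1}-\Lambda_t\ge\kappa(r_t-r_{t+1})/(2r_{t+1})$. As $L_i$ is Lipschitz, $\Lambda_t-L_i(r_t)$ is non-decreasing on the interval. At the entry time we therefore have
$$L_i(r_t)<\Lambda_t<L_{i'}(r_t).$$
The finitely many analytic functions $L_i$ have a fixed order for all small $r>0$. Successive visits would thus produce an infinite strictly increasing sequence among them, which is impossible. ∎

### Proof of Proposition 5

Write points as $(x,z)$, and put $b=3/5$. Up to a constant,
$$\phi=-\tfrac12(x^2+z^2)+\log\big(e^{x-1/2}+2e^{-b^2/2}\cosh bz\big).$$
On the axis $z=0$, let $q\in(0,1)$ be the relative weight of the first summand, which increases with $x$. Then
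$$-\partial_x\phi=N(q):=\log\frac{2q}{1-q}+\frac{1-b^2}2-q.$$
Up to $O(z^2)$, the matrix $H+I$ has diagonal entries $q(1-q)$ and $b^2(1-q)$, and off-diagonal entry $-zb^2q(1-q)$. For $q>b^2$ there is a spectral gap, the axis consists of fixed points, and $z^+=Mz+O(z^3)$ with
$$M=b^2(1-q)-\frac{b^2q\,N(q)}{q-b^2}.$$

The function $N$ is increasing, and $N(b^2)=\log\frac98-\frac1{25}>0$. So $M\to-\infty$ as $q\downarrow b^2$. At $q=\frac12$ we have $N<0.52$, and hence $M>-\frac12$. Let $x^*$ correspond to the largest $q<\frac12$ with $M=-1$. In the variables $\xi=x-x^*$ and $u=z^2$,
$$\xi^+=\xi-u\,\omega(\xi,u),\qquad u^+=u\{1+\chi(\xi,u)\},$$
where $\omega$ and $\chi$ are analytic, $\chi(0,0)=0$, and $\chi(\xi,0)<0$ for small $\xi>0$. At $\xi=0$, one step raises $\phi$ by at least $cu$ and changes $u$ by $O(u^2)$. Since $\partial_x\phi<0$, this forces $\omega(0,0)>0$.

Fix a small $\xi_1>0$, and let $u_1$ range over $(0,2\xi_1/\omega(0,0)]$. While $\xi\ge0$ we have $|u^+-u|\le\xi-\xi^+$, so the orbit stays near the origin. There are three possible outcomes: $\xi$ becomes negative, it has a positive limit, or it decreases to zero.

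The first outcome is an open condition on $u_1$, and it holds at the right endpoint. The second is also open, since $u$ contracts uniformly near the limit point, and it holds for small $u_1$. By connectedness, the third outcome occurs for some $u_1$.

On that orbit $0<u_t\le C\xi_t$, because $\xi_{t+1}>0$. Hence $|u_t-u_{t+1}|\le C\xi_t(\xi_t-\xi_{t+1})$, and summation gives $u_t\le C\xi_t^2$. Since $z$ alternates in sign,
$$\|\delta_t\|\ge\sqrt{u_t}\ge c\,\frac{\xi_t-\xi_{t+1}}{\xi_t}.$$
The sum of the right-hand side diverges because $\xi_t\downarrow0$, while the orbit converges to $(x^*,0)$. ∎
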